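# BEYOND PAIR CERTIFICATES: PREDICTIVE REALIZATION DIMENSION AT GAIN ONE IS HARD TO APPROXIMATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can the dimension needed for exact non-expansive prediction be estimated efficiently from a transition table? We show that it cannot, unless P = NP. For every fixed $0<\varepsilon<1$, it is NP-hard to tell whether a deterministic system with $n$ states and two actions has a gain-one Euclidean realization in $O_\varepsilon(\log n)$ dimensions or needs at least $n^{1-\varepsilon}$. The exponent is optimal, since $n-1$ dimensions always suffice. Unless NP = coNP, every efficiently checkable scheme of lower-bound certificates proves only a logarithmic bound on some systems of nearly linear dimension. These results concern gain exactly one. At each fixed larger gain, logarithmic dimension is known to suffice.

## 1 INTRODUCTION

Anonymous (2026) defines the *predictive realization dimension* of a deterministic system. It is the least Euclidean dimension in which the states can be placed injectively so that every action respects a given Lipschitz gain. That paper certifies lower bounds using sets of states whose pairs are mutually reachable. It notes that these certificates use only some of the geometric constraints, and it leaves a gap between certified dimensions and constructed ones.

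A better certificate or a better algorithm might be expected to close that gap, at least approximately. How close can any efficient method come?

At gain one, we show that the trivial worst-case guarantee is essentially the best possible. For systems $T$ with $n$ states and two actions, it is NP-hard to distinguish

$$d_{\mathrm{PR}}(T;1)\le C_\varepsilon\log n\qquad\text{from}\qquad d_{\mathrm{PR}}(T;1)\ge n^{1-\varepsilon}.\tag{1}$$

The obstacle to a reduction is that a regular simplex realizes every system. Transitions therefore cannot force even one right angle, and reductions that prescribe lengths or inner products do not transfer directly. We first obtain a rank gap under the assumption that one designated angle is right. We then build a hierarchy in which each failure of that angle activates a further level, whose rank is counted with larger multiplicity.

Our contributions are:

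- We prove the gap (1) by a deterministic reduction from PARTITION, without the PCP theorem.
- We give a construction that converts rank bounds with a prescribed right angle into dimension bounds for transition systems.
- We show that pair recurrence can miss the gain-one dimension by a factor $\Omega(n/\log n)$. Unless NP = coNP, every efficiently checkable replacement can miss it by $n^{1-\varepsilon}$.

## 2 Related Work

**Predictive realization.** The definition, its Gram formulation, and the simplex bound are from Anonymous (2026). That paper also proves $d_{\mathrm{PR}}(T;L)=O_L(\log n)$ for fixed $L>1$. It observes that optimizing its certificate involves maximum-clique search, but does not determine the complexity of the dimension. We know of no earlier hardness result for this quantity.

**Hardness of dimension and rank.** Embedding with prescribed distances is NP-hard, and PARTITION already appears in that setting (Saxe, 1979). Hardness is also known for orthogonal representations and positive-semidefinite completion (Peeters, 1996; Hardt et al., 2014). Chawin & Haviv (2023; 2025) obtain arbitrarily large constant gaps for these problems. Guruswami et al. (2026) use moment matrices to obtain larger, subpolynomial rank gaps over finite fields. Majumdar (2026) and Liu (2026) study the complexity of nonnegative Gram feasibility and positive realization. Our gap is nearly linear in the number of points, and our instances contain only distance comparisons, as in ordinal embedding (Bilu & Linial, 2005).

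**Moments and automata.** Our span lemma is a form of the flat-extension principle (Curto & Fialkow, 1996; Laurent & Mourrain, 2009). Its index set is the hyperbolic cross used by Sauer (2018) for Prony's method. Encoding hard problems in large exponents goes back to Plaisted (1984), and our character sampling follows Alon & Roichman (1994). Completing partial maps with a sink and reducing to a binary alphabet are standard automata techniques.

## 3 Realizations and Gram Systems

### 3.1 Setup and two basic facts

A system $T$ consists of a finite state set $\mathcal X$ and finitely many maps $T_a:\mathcal X\to\mathcal X$, given as a table. A *realization* is an injective map $\phi:\mathcal X\to\mathbb R^m$ such that

$$\|\phi(T_ax)-\phi(T_ay)\|\le\|\phi(x)-\phi(y)\|\qquad\text{for all }a,x,y.$$

We write $d(T)=d_{\mathrm{PR}}(T;1)$ for the least such $m$. Allowing a factor $L$ on the right defines $d_{\mathrm{PR}}(T;L)$.

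If one action undoes another on a subset, the first preserves distances there. Distances determine inner products of zero-sum combinations, because

$$\Big\langle\sum_x b_x\phi(x),\sum_y c_y\phi(y)\Big\rangle=-\frac12\sum_{x,y}b_xc_y\|\phi(x)-\phi(y)\|^2\qquad\text{when }\sum_x b_x=\sum_y c_y=0.$$

This gives the form of pair recurrence that we use.

**Lemma 1 (Reversed moves).** *Let $\phi$ be a realization, and suppose $T_bT_a$ is the identity on $Y\subseteq\mathcal X$. Replacing each $\phi(x)$ by $\phi(T_ax)$ preserves the inner product of any two zero-sum combinations of $\phi(Y)$.*

Two actions can simulate many. If $T$ has $q\ge3$ actions indexed by $\mathbb Z_q$, define $T^{(2)}$ on $\mathbb Z_q\times\mathcal X$ by

$$\mathsf a(l,x)=(l+1,x),\qquad \mathsf b(l,x)=(0,T_lx).$$

The composition $\mathsf b\mathsf a^l$ acts as $T_l$ on $\{0\}\times\mathcal X$, so a realization of $T^{(2)}$ restricts to one of $T$. Conversely, take the orthogonal product of a realization of $T$ with a regular $q$-gon whose side exceeds that realization's diameter. Both new actions are non-expansive on this product.

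**Lemma 2 (Two actions).** *The system $T^{(2)}$ has $q|\mathcal X|$ states and satisfies $d(T)\le d(T^{(2)})\le d(T)+2$.*

### 3.2 Gram systems

Our intermediate problem is allowed to prescribe a right angle.

**Definition 3 (Gram system).** *A Gram system consists of a finite set $V$, three distinct marked elements $o,o',o''$, and a list of partial injections of $V$, called rules. A solution is a family of real vectors $(u_x)_{x\in V}$, not necessarily distinct, such that:*

1. *$\langle u_{\tau x},u_{\tau y}\rangle=\langle u_x,u_y\rangle$ for every rule $\tau$ and all $x,y\in\operatorname{dom}\tau$, including $x=y$;*
2. *the marked vectors are unit vectors with $\langle u_o,u_{o'}\rangle=0$ and $\langle u_o,u_{o''}\rangle=\frac12$.*

*The rank of a solution is the dimension of its span. A solution is separated if all its vectors are unit vectors and $\langle u_x,u_y\rangle\le\frac12$ whenever $x\ne y$.*

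A rule sending a pair $(x,y)$ to $(o,o')$ or $(o,o'')$ makes $u_x,u_y$ unit vectors with inner product $0$ or $\frac12$. We say that it *prescribes* this value.

We also need the value $\frac14$. Introduce a *reference block* $\{b_1,b_2,b_3,b_4,w,w'\}$, with $(o,o',o'')=(b_1,b_2,w)$. Prescribe $\frac12$ on $(b_1,w')$ and on every $(b_j,w)$. Prescribe $0$ on all remaining pairs except $(w,w')$. Equality in Bessel's inequality gives $u_w=\frac12\sum_j u_{b_j}$, so $\langle u_w,u_{w'}\rangle=\frac14$. A rule sending a pair to $(w,w')$ therefore prescribes $\frac14$. The block has a separated solution in $\mathbb R^5$, with $u_{b_j}=\mathbf e_j$ and $u_{w'}=(\mathbf e_1+\sqrt3\,\mathbf e_5)/2$.

## 4 Transition-Induced Hardness

### 4.1 From partitions to Fourier constraints

An instance of PARTITION is a list $\alpha=(\alpha_1,\dots,\alpha_N)$ of positive integers, of total binary length $\ell$. A *partition* is a choice of signs $\sigma_i\in\{\pm1\}$ with $\sum_i\sigma_i\alpha_i=0$. Deciding whether one exists is NP-complete (Karp, 1972). Put

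$$\lambda=3+11\sum_i\alpha_i,\qquad Q=\{\pm1\pm\lambda\},\qquad a_i=3\lambda\alpha_i.$$

Let $M$ be the least power of $11$ exceeding $\lambda^3$, and let $\omega=e^{2\pi\sqrt{-1}/M}$. For a probability measure $\mu$ on $\mathbb Z_M^D$, write $\hat\mu(z)=\sum_\xi\mu(\xi)\omega^{z\cdot\xi}$.

We describe a running sum by measures $\mu_0,\dots,\mu_N$ on triples $(v,y,h)\in\mathbb Z_M^3$. Here $v$ is a scale, $y\in Qv$ is the next choice, and $h$ is the accumulated sum. Step $i$ replaces $h$ by $h+a_iy$. In Fourier terms, this says

$$\hat\mu_{i-1}(s,a_it,t)=\hat\mu_i(s,0,t)\qquad(1\le i\le N,\ \ s,t\in\mathbb Z_M).\tag{2}$$

A bounded number of Fourier coefficients tests whether $y\in Qv$. Working in $\mathbb Z_M^2$, define

$$F=\Big\{\sum_{q\in Q}\delta_q(-q,1):\delta\in\{-1,0,1\}^Q\Big\}\setminus\{0\},\qquad \gamma(s,t)=\tfrac14\#\{\eta\in Q:s+t\eta=0\}.$$

We impose

$$\begin{aligned}
\hat\mu_i(s,t,0)&=\gamma(s,t)&&(0\le i\le N,\ (s,t)\in F),\\
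\hat\mu_i(s,0,t)&=\gamma(s,t)&&(i\in\{0,N\},\ (s,t)\in F),\\
\hat\mu_0(M/11,0,0)&=0.
\end{aligned}\tag{3}$$

The first two lines restrict the choices and the endpoints. The last supplies an invertible scale. Appendix A checks that all values in (3) are $0$ or $\frac14$, and proves the following.

**Lemma 4 (Decoding).** *If probability measures $\mu_0,\dots,\mu_N$ satisfy (2) and (3), then $\alpha$ has a partition.*

### 4.2 From Fourier constraints to Gram rank

Equation (2) contains exponentially many conditions. Low rank lets a small subset imply the others. For a positive integer $R$, put

$$H_D=\Big\{x\in\mathbb N_0^D:\prod_{j=1}^D(x_j+1)\le R\Big\},\qquad H_D^+=H_D+\{0,\mathbf e_1,\dots,\mathbf e_D\}.$$

Both sets are closed downward in the coordinatewise order. Summing over the first two coordinates gives $|H_3|\le R(1+\ln R)^2$.

**Lemma 5 (Low rank stabilizes the span).** *Let $(u_x)_{x\in H_D^+}$ span a space of dimension at most $R$. Suppose there are linear maps $U_j$ with $U_ju_x=u_{x+\mathbf e_j}$ whenever $x,x+\mathbf e_j\in H_D^+$. Then the vectors indexed by $H_D$ span the whole space.*

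Repeated doubling reaches the large frequencies. Choose a set $E\subset\mathbb N_0^3$ that contains $0$, all vectors $\mathbf e_j$, $\mathbf e_j+\mathbf e_l$, $M\mathbf e_j$ and $(0,a_i,1)$, and the least nonnegative representatives of the frequencies in (3). Enlarge it so that every element other than $0,\mathbf e_1,\mathbf e_2,\mathbf e_3$ is a sum of two nonzero elements of $E$. Binary expansion achieves this with $|E|=O(\ell^2)$. Let $B\subseteq\mathbb Z_M^3$ be the reduction modulo $M$ of

$$(H_3+E)\ \cup\ \{(s,a_it,t):(s,t)\in H_2^+,\ 1\le i\le N\}.$$

The Gram system $\mathcal G(\alpha,R)$ consists of the reference block and the blocks $\{i\}\times B$ for $0\le i\le N$. Besides the reference rules, it has three kinds.

- **Translations.** For each $i$ and $g\in E$, send $(i,z)$ to $(i,z+g)$ whenever $z,z+g\in B$.
- **Links.** For each $i\ge1$, send $(i-1,(s,a_it,t))$ to $(i,(s,0,t))$ for all $(s,t)\in H_2^+$.
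- **Prescriptions.** For each condition $\hat\mu_i(z)=c$ in (3), prescribe $c$ on the pair $((i,0),(i,z))$.

At rank at most $R$, Lemma 5 turns each block into part of a genuine representation of $\mathbb Z_M^3$. Conversely, a partition gives suitable measures with few atoms. Appendix B proves both directions.

**Proposition 6 (Gram rank gap).** *The system $\mathcal G(\alpha,R)$ has $|V|=O(\ell^3R(1+\ln R)^2)$ elements and $O(\ell^3)$ rules, and is computable in time polynomial in $\ell$ and $R$.*

1. *If $\alpha$ has a partition, there is a separated solution of rank $O(\log|V|)$.*
2. *Otherwise there is no solution of rank at most $R$.*

### 4.3 From Gram rank to transitions

Fix $r\ge3$, $k\ge1$, and Gram systems $\mathcal G_0,\dots,\mathcal G_k$ on sets $V_0,\dots,V_k$. We use the letters $o,o',o''$ in each. Add an element $*$, which will play the role of the origin. The state set is the disjoint union of the levels

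$$\mathcal X_j=[r]^j\times(V_j\cup\{*\}),\qquad 0\le j\le k,$$

where $[r]=\{1,\dots,r\}$. Each action below has a source level and a target level. It sends all states outside its source to one fixed state of its target. Throughout, $s\in[r]^j$.

- **(A1) Symmetries.** On $\mathcal X_j$, apply any transposition of $[r]$ to any one coordinate of $s$.
- **(A2) Rules.** Let $\tau$ be a rule of $\mathcal G_j$ or its inverse. Send $(s,x)$ to $(s,\tau x)$ if $x\in\operatorname{dom}\tau$, and to $(s,*)$ otherwise.
- **(A3) Equal lengths.** Choose two ordered pairs $(x,y),(x',y')$ from $(o,*)$, $(o',*)$, $(o'',*)$, $(o,o'')$. Send $(s,x)$ to $(s,x')$, and send $(s,z)$ to $(s,y')$ for all $z\ne x$.
- **(A4) Ascent.** From $\mathcal X_j$ to $\mathcal X_{j+1}$, send $(s,o)$ to $(s,1,o)$ and $(s,o')$ to $(s,2,*)$. Send every other $(s,x)$ to $(s,1,*)$.
- **(A5) Descent.** From $\mathcal X_{j+1}$ to $\mathcal X_j$, send $(s,1,o)$ to $(s,o)$. Send $(s,t,x)$ to $(s,o')$ if $t\ne1$ and $x\ne o$. Send every other $(s,t,x)$ to $(s,*)$.

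Taking differences in all $j$ coordinates of $s$ extracts a candidate solution of $\mathcal G_j$ from any realization. By symmetry, its rank is counted $(r-1)^j$ times in the ambient dimension. If the candidate's marked vectors are nonzero, then after rescaling it can fail only at the right angle. Such a failure makes the next candidate's marked vectors nonzero. Appendix C gives the full argument.

**Proposition 7 (Removing the prescribed angle).** *Let $T$ be the system above.*

1. *If every $\mathcal G_j$ has a separated solution of rank at most $d_0$, then $d(T)\le d_0+k(r-1)+1$.*
2. *If no $\mathcal G_j$ has a solution of rank at most $(r-1)^{k-j}$, then $d(T)\ge(r-1)^k$.*

### 4.4 The sharp hardness exponent

Take $\mathcal G_j=\mathcal G(\alpha,(r-1)^{k-j})$, build the system of Section 4.3, and apply Lemma 2. Before the last step there are $O_r(\ell^3k^3r^k)$ states and $O_r(\ell^3k^2)$ actions. The final number $n$ of states therefore satisfies

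$$r^k\le n\le O_r(\ell^6k^5r^k).$$

Given $0<\varepsilon<1$, fix $r\ge3$ with $r-1\ge r^{1-\varepsilon/2}$, and set $k=\lceil(14/\varepsilon)\log_r\ell\rceil$. The construction takes polynomial time. Since $r^{\varepsilon k/2}\ge\ell^7$, we have $n\le r^{(1+\varepsilon/2)k}$ for all large $\ell$. The finitely many shorter inputs can be handled directly.

If $\alpha$ has a partition, the dimension is $O(\log n)+k(r-1)+3=O_\varepsilon(\log n)$. Otherwise it is at least $(r-1)^k\ge r^{(1-\varepsilon/2)k}\ge n^{1-\varepsilon}$. This proves the main result.

**Theorem 8 (Logarithmic versus nearly linear dimension).** *For every $0<\varepsilon<1$ there is a constant $C_\varepsilon$ such that the following problem is NP-hard under deterministic many-one reductions. Given the transition table of a system $T$ with $n$ states and two actions, distinguish $d_{\mathrm{PR}}(T;1)\le C_\varepsilon\log n$ from $d_{\mathrm{PR}}(T;1)\ge n^{1-\varepsilon}$.*

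Applying the theorem with $\varepsilon/2$ rules out polynomial-time approximation within a factor $n^{1-\varepsilon}$, unless P = NP. Always answering $n-1$ achieves a factor below $n$.

## 5 Limits of Dimension Certificates

Anonymous (2026) calls a set of states *single-type* if its unordered pairs are mutually reachable under common action sequences. The certificate $b_1(T)\le d(T)$ is one less than the largest size of such a set.

This certificate can fail without any complexity assumption. For $t\ge3$, take the states $(w,\pm)$ with $w\in\{0,1\}^t$. Let action $l$ reverse the sign exactly when $w_l=1$. For $w\ne w'$, some action reverses one sign and keeps the other. By Lemma 1, the $2^t$ nonzero vectors $\phi(w,+)-\phi(w,-)$ are mutually orthogonal.

Now pass to two actions by Lemma 2, so that $n=2t\cdot2^t$. Both actions preserve $w$, so a single-type set of at least three states has a common $w$. Its pairs also have a common cyclic separation in $\mathbb Z_t$, because $\mathsf a$ preserves separation and $\mathsf b$ irreversibly makes it zero. Zero separation allows at most two states. Nonzero separation allows at most three.

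**Proposition 9 (A gap for pair recurrence).** *For infinitely many $n$, there is a two-action system with $n$ states, $b_1(T)\le2$, and $d(T)\ge n/(2\log_2n)$.*

Adding orthogonality certificates would handle this example. Theorem 8 limits every such repair. A *certificate scheme* is a polynomial-time verifier that takes $T$, an integer $m$, and a string of polynomial length, and accepts only if $d(T)>m$. Suppose a scheme certified some $m\ge C_\varepsilon\log n$ for all sufficiently large two-action systems with $d(T)\ge n^{1-\varepsilon}$. Our reduction would then give short proofs that a list has no partition, placing an NP-complete problem in coNP.

**Corollary 10 (A gap for every scheme).** *Assume $\mathrm{NP}\ne\mathrm{coNP}$, and fix $0<\varepsilon<1$. For every certificate scheme, there are arbitrarily large two-action systems with $d(T)\ge n^{1-\varepsilon}$ on which it accepts no certificate with $m\ge C_\varepsilon\log n$.*

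## 6 Discussion and Conclusion

Every finite system has logarithmic realization dimension at each fixed gain above one. At gain one, the dimension may remain logarithmic or become nearly linear, and telling these cases apart is NP-hard. Thus, unless NP = coNP, large worst-case gaps between certified and true dimensions cannot be removed by better certificates.

**Scope and limitations.** The proof uses exact distance equalities. We claim no hardness at gains above one or for approximate prediction. The hard systems are specially constructed, so the theorem does not exclude good certificates for mazes or permutation systems. We do not determine whether the logarithmic side of (1) can be replaced by a constant.

**Beyond predictors.** A transition table is a list of distance comparisons. The gap (1) therefore also holds for the minimum dimension of an ordinal embedding of $n$ distinct points, when the constraints have the form $\|z_a-z_b\|\le\|z_c-z_d\|$ and ties are allowed.

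## A Arithmetic and Span Stabilization

**An arithmetic fact.** Let $\eta\in Q$ and $\delta\in\{-1,0,1\}^Q$. Then

$$\sum_{q\in Q}\delta_q(\eta-q)\quad\text{is either zero or coprime to }11.\tag{A.1}$$

Indeed, the sum equals $2(b+b'\lambda)$ for integers $|b|,|b'|\le2$. Since $\lambda\equiv3\pmod{11}$ and $|b+3b'|\le8$, divisibility by $11$ forces $b+3b'=0$. Hence $b=b'=0$.

In particular, distinct elements of $Q$ differ by a unit of $\mathbb Z_M$. If $s+t\eta=0$ for two values of $\eta$, then $t=0$ and $s=0$. Thus $\gamma(s,t)\in\{0,\frac14\}$ for every $(s,t)\ne0$.

*Proof of Lemma 4.* The function

$$P(v,y)=\prod_{q\in Q}\big(1-\operatorname{Re}\omega^{y-qv}\big)$$

is nonnegative and vanishes exactly when $y\in Qv$. Its frequencies lie in $F\cup\{0\}$. The function $\gamma$ is the Fourier transform of the law of $(\theta,\eta\theta)$, where $\theta\in\mathbb Z_M$ and $\eta\in Q$ are independent and uniform. Under this law $P$ has mean zero. It therefore has mean zero under every probability measure whose transform agrees with $\gamma$ on $F$.

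By (3), all atoms of every $\mu_i$ satisfy $y\in Qv$. All atoms of $\mu_0$ and $\mu_N$ also satisfy $h\in Qv$.

Some atom $(v,y_0,h_0)$ of $\mu_0$ has $v$ a unit, since otherwise $\hat\mu_0(M/11,0,0)=1$. By Fourier inversion, (2) equates the law of $(v,h+a_iy)$ under $\mu_{i-1}$ with the law of $(v,h)$ under $\mu_i$. We can thus choose successive atoms $(v,y_i,h_i)$ of $\mu_i$ with $h_i=h_{i-1}+a_iy_{i-1}$.

Write $y_{i-1}=q_iv$, $h_0=q_0v$ and $h_N=q'v$, with all coefficients in $Q$. Cancelling $v$ gives

$$q_0-q'+3\lambda\sum_{i=1}^N\alpha_iq_i\equiv0\pmod M.$$

The left side has absolute value below $\lambda^3<M$, so it is zero. As $|q_0-q'|<3\lambda$, we obtain $\sum_i\alpha_iq_i=0$. Write $q_i=\sigma_i+\lambda\sigma_i'$ with $\sigma_i,\sigma_i'\in\{\pm1\}$. Then $\sum_i\sigma_i\alpha_i$ is a multiple of $\lambda$ of absolute value below $\lambda$, so it vanishes. □

*Proof of Lemma 5.* Order $H_D^+$ lexicographically. Call $x$ a *pivot* if $u_x$ is outside the span of the earlier vectors. The pivots index a basis, so there are at most $R$ of them.

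A downward-closed set with at most $R$ elements lies in $H_D$, because the box below $x$ has $\prod_j(x_j+1)$ points. It therefore suffices to show that the pivots are closed downward.

Otherwise, let $x$ be the first pivot such that some $x-\mathbf e_j\in\mathbb N_0^D$ is not a pivot. The pivots before $x$ are closed downward and so lie in $H_D$. Express $u_{x-\mathbf e_j}$ as a combination of vectors $u_y$, where each $y$ is a pivot preceding $x-\mathbf e_j$. Each $y+\mathbf e_j$ belongs to $H_D^+$ and precedes $x$. Applying $U_j$ expresses $u_x$ through earlier vectors, a contradiction. □

## B The Gram Rank Gap

The size bounds in Proposition 6 follow from $N\le\ell$, $|E|=O(\ell^2)$, $|F|\le81$, and the bound on $|H_3|$.

### B.1 A partition gives a separated solution

*Proof of Proposition 6(1).* Let $\sigma$ be a partition, and set $\sigma_{N+1}=1$. Put $c_i=\sum_{j\le i}a_j\sigma_j$, so that $c_0=c_N=0$. For independent uniform $\eta,\eta'\in Q$, define

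$$\zeta_i=(1,\ \sigma_{i+1}\eta,\ \eta'+c_i\eta).$$

For every nonzero $z\in\mathbb Z_M^3$,

$$\Pr(z\cdot\zeta_i=0)\le\tfrac14.\tag{B.1}$$

If $z_3\ne0$, each $\eta$ allows at most one $\eta'$, because differences in $Q$ are units. If $z_3=0$, the probability is $\gamma(z_1,z_2)$, since $Q=-Q$.

**Choosing the scale.** Let $Z$ be the set of nonzero residues $(z-z')\cdot\zeta_i$, over all $i$, all $z,z'\in B$ and all $\eta,\eta'$. Then $|Z|\le16|V|^2$. For independent uniform $\theta_1,\dots,\theta_\kappa\in\mathbb Z_M$ and $b\ne0$, Hoeffding's inequality gives

$$\Pr\Big(\Big|\frac1\kappa\sum_{j}\omega^{b\theta_j}\Big|>\frac13\Big)\le4e^{-\kappa/36}.$$

By a union bound, we can fix $\kappa=O(\log|V|)$ residues for which this average has modulus at most $\frac13$ at every $b\in Z$.

Let $\nu$ be the law of $\pm(\theta_J+t+t'M/11)$. Here the sign, $J\in[\kappa]$, and $t,t'\in\{0,\dots,10\}$ are independent and uniform. This symmetric measure has at most $242\kappa$ atoms, and:

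- $|\hat\nu(b)|\le\frac13$ for $b\in Z$;
- $\hat\nu(b)=0$ for every unit $b$, by averaging over $t'$;
- $\hat\nu(M/11)=0$, by averaging over $t$.

**Checking the constraints.** Let $\mu_i$ be the law of $\theta\zeta_i$, with $\theta\sim\nu$ independent of $\eta,\eta'$. Equation (2) holds because $c_i=c_{i-1}+a_i\sigma_i$.

The left sides in the first two lines of (3) equal $\mathbb E_\eta\hat\nu(s+t\eta)$. For $(s,t)\in F$, each $s+t\eta$ is zero or a unit by (A.1). The expectation is therefore $\gamma(s,t)$. The last line of (3) follows from $\hat\nu(M/11)=0$.

Set

$$u_{(i,z)}=\big(\sqrt{\mu_i(\xi)}\,\omega^{z\cdot\xi}\big)_{\xi\in\operatorname{supp}\mu_i},$$

viewed as a real vector of dimension $O(\kappa)$. These are unit vectors with $\langle u_{(i,z)},u_{(i,z')}\rangle=\hat\mu_i(z-z')$. Together with the reference solution, they satisfy all rules. For distinct $z,z'\in B$, (B.1) gives

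$$\hat\mu_i(z-z')=\mathbb E\,\hat\nu\big((z-z')\cdot\zeta_i\big)\le\tfrac14+\tfrac34\cdot\tfrac13=\tfrac12.$$

**Separating the blocks.** Place all blocks in $\mathbb R^{d_0}$ and apply independent uniform orthogonal transformations to them. This preserves every constraint, since each inner product in a constraint is taken within one block. Two vectors from different blocks have inner product above $\frac12$ with probability at most $e^{-d_0/8}$, by the standard spherical cap bound. A union bound gives a separated solution with $d_0=O(\log|V|)$. □

### B.2 A low-rank solution gives a partition

*Proof of Proposition 6(2).* Suppose a solution has rank at most $R$.

**Each block extends to a representation.** Fix $i$ and abbreviate $u_z=u_{(i,z)}$, reading indices modulo $M$. A map of vectors that preserves inner products extends to a linear isometry of their span. The translation by $g\in E$ therefore defines a linear isometry $\tau_g$ on $\operatorname{span}\{u_z:z,z+g\in B\}$. Each of these domains contains

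$$W=\operatorname{span}\{u_x:x\in H_3\}.$$

Since $H_3^+$ reduces into $B$, Lemma 5 shows that $U_j=\tau_{\mathbf e_j}|_W$ maps $W$ into itself. It is thus an orthogonal operator on $W$. For $x\in H_3$, both $U_jU_lu_x$ and $U_lU_ju_x$ equal $u_{x+\mathbf e_j+\mathbf e_l}$, so these operators commute. Write $U^g=U_1^{g_1}U_2^{g_2}U_3^{g_3}$.

If $g=g'+g''$ with all three vectors in $E$, then

$$\tau_gu_x=u_{x+g}=\tau_{g'}u_{x+g''}=\tau_{g'}\tau_{g''}u_x\qquad(x\in H_3).$$

Induction on $g_1+g_2+g_3$ gives $\tau_g|_W=U^g$ for all $g\in E$. Taking $g=M\mathbf e_j$ gives $U_j^M=I$. Hence $z\mapsto U^z$ is an orthogonal representation of $\mathbb Z_M^3$.

Every $z\in B$ can be reached from $0$ by steps in $E$ without leaving $B$, because $H_3$ and $H_2^+$ are closed downward. Consequently $u_z=U^zu_0$ throughout $B$. The vector $u_0$ is a unit vector, since it occurs in a prescription. Simultaneous diagonalization over $\mathbb C$ now gives a probability measure $\mu_i$ with

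$$\hat\mu_i(z)=\langle U^zu_0,u_0\rangle\qquad(z\in\mathbb Z_M^3).$$

The prescriptions show that these measures satisfy (3).

**Each link extends to all frequencies.** Let $i\ge1$, and use primes for the objects of block $i-1$. For $x=(s,t)\in\mathbb N_0^2$, put

$$p_x=U^{(s,0,t)}u_0,\qquad p_x'=(U')^{(s,a_it,t)}u_0'.$$

By Lemma 5 with $D=2$, the space $W_2=\operatorname{span}\{p_x:x\in H_2\}$ contains $p_x$ for all $x\in H_2^+$. It is therefore invariant under $U_1$ and $U_3$.

The link rule gives a linear isometry $J$ on $W_2$ with $Jp_x=p_x'$ for $x\in H_2^+$. Evaluating on the vectors indexed by $H_2$ shows that

$$JU_1=U_1'J,\qquad JU_3=(U')^{(0,a_i,1)}J\qquad\text{on }W_2.$$

Thus $Jp_x=p_x'$ for every $x\in\mathbb N_0^2$, and $\langle p_x,p_0\rangle=\langle p_x',p_0'\rangle$. This is (2). Lemma 4 now yields a partition. □

## C Removing the Prescribed Angle

*Proof of Proposition 7(1).* Take a separated solution of each $\mathcal G_j$ in $\mathbb R^{d_0}$, and put $u_*=0$. In each set $V_j\cup\{*\}$, distinct elements are at distance at least one. Every element of $V_j$ is at distance exactly one from $*$.

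Let $p_1,\dots,p_r\in\mathbb R^{r-1}$ be a regular simplex with unit edges. On $\mathcal X_j$, define

$$\phi(s,x)=(j\Delta,\ p_{s_1},\dots,p_{s_j},\ 0,\dots,0,\ u_x)\in\mathbb R^{1+k(r-1)+d_0},$$

where $\Delta$ exceeds the diameter of every level. This map is injective.

The image of an action lies in one level, so no pair from different levels expands. Pairs within a level other than the source collapse. It remains to consider pairs within the source level. Actions (A1) are isometries there. The other actions keep $s$ fixed, so by orthogonality we need only check the remaining coordinates.

- Under (A2), a pair inside the domain keeps its distance, and a pair outside it collapses. A mixed pair is sent to distance one.
- Under (A3), the image consists of two points at distance one.
- Under (A4), the image is a triangle with sides $1,1,\sqrt2$. Only $\{o,o'\}$ is sent to distance $\sqrt2$, and it starts at that distance.
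- Under (A5), the image is again such a triangle. A pair sent to $\{o,o'\}$ differs in both $t$ and $x$, so it starts at distance at least $\sqrt2$.

Since distinct points start at distance at least one, every action is non-expansive. □

*Proof of Proposition 7(2).* Let $\phi$ be a realization in $\mathbb R^m$. For a vector-valued function $f$ on $[r]^j$, write

$$\partial_jf=\sum_{s\in\{1,2\}^j}(-1)^{s_1+\dots+s_j}f(s).$$

For $j=0$ the sum has one term. Define

$$u_x^j=\partial_j\big[\phi(s,x)-\phi(s,*)\big]\qquad(x\in V_j).$$

**Rank is counted with multiplicity.** Consider the Gram matrix of the vectors $\phi(s,x)-\phi(s,*)$, indexed by $[r]^j\times V_j$. By (A1) and Lemma 1, its entry at $((s,x),(s',x'))$ depends only on $x$, $x'$, and the set of coordinates where $s$ and $s'$ agree. It can therefore be written as

$$\sum_{S\subseteq[j]}C_{S,1}\otimes\dots\otimes C_{S,j}\otimes K_S.$$

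Here $K_S$ is indexed by $V_j$, and $C_{S,l}$ is the $r\times r$ identity for $l\in S$ and the all-ones matrix otherwise.

Restrict each of the first $j$ factors to the zero-sum subspace of $\mathbb R^r$. The all-ones matrices vanish, leaving $I_{(r-1)^j}\otimes K_{[j]}$. The same calculation shows that $u^j$ has Gram matrix $2^jK_{[j]}$. Hence

$$(r-1)^j\operatorname{rank}(u^j)\le m.\tag{C.1}$$

**Only the right angle can fail.** Apply Lemma 1 to (A2) on $[r]^j\times(\operatorname{dom}\tau\cup\{*\})$. It shows that $u^j$ satisfies every rule of $\mathcal G_j$. Apply it to (A3) on $[r]^j\times\{x,y\}$ to obtain

$$\|u_o^j\|=\|u_{o'}^j\|=\|u_{o''}^j\|=\|u_o^j-u_{o''}^j\|.$$

Thus, if $u_o^j\ne0$ and $\langle u_o^j,u_{o'}^j\rangle=0$, the family $u^j/\|u_o^j\|$ is a solution of $\mathcal G_j$.

**A failure activates the next level.** For $j<k$ and $t\in\{1,2\}$, put

$$A_t=\partial_j\big[\phi(s,t,o)-\phi(s,t,*)\big],\qquad A_*=\partial_j\big[\phi(s,2,*)-\phi(s,1,*)\big].$$

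Action (A5) undoes (A4) on $[r]^j\times\{*,o,o'\}$. Lemma 1 therefore gives $\langle A_1,A_*\rangle=\langle u_o^j,u_{o'}^j\rangle$.

Transposing $1$ and $2$ in coordinate $j+1$ exchanges $A_1$ and $A_2$ and negates $A_*$. Hence $\langle A_2,A_*\rangle=-\langle A_1,A_*\rangle$. Since $u_o^{j+1}=A_2-A_1$,

$$\langle u_o^{j+1},A_*\rangle=-2\langle u_o^j,u_{o'}^j\rangle.\tag{C.2}$$

**Conclusion.** Suppose $m<(r-1)^k$. By (C.1), $\operatorname{rank}(u^j)<(r-1)^{k-j}$ for every $j$.

Injectivity of $\phi$ gives $u_o^0\ne0$. If $j<k$ and $u_o^j\ne0$, then $\langle u_o^j,u_{o'}^j\rangle\ne0$, since $\mathcal G_j$ has no solution of such low rank. Equation (C.2) then gives $u_o^{j+1}\ne0$. By induction $u_o^k\ne0$, which contradicts $\operatorname{rank}(u^k)<1$. □
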